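\documentclass{article}

\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\DKL}[2]{\operatorname{D_{KL}}(#1\,\|\,#2)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\supnorm}[1]{\|#1\|_\infty}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{auxiliary}[definition]{Auxiliary Result}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{On the Fastest Dvoretzky-Kiefer-Wolfowitz Rate \\ under Approximate Tensorization of Entropy}
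\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roth (2026) showed that approximate tensorization of entropy (ATE) with a bounded constant $\kappa$ guarantees the $1/\sqrt n$-rate of convergence for the empirical distribution function, up to a logarithm. We determine how much faster the convergence can be. Among samples with a common continuous marginal that fulfill $\kappa$-ATE, the smallest expected Kolmogorov distance is of order
\[
\frac1n\Big(1+\frac{\log n}{\kappa}\Big).
\]
The lower bound holds for all $\kappa\ge1$ with a universal constant. The matching construction works for all $\kappa\ge1+\varepsilon$ with a constant depending only on $\varepsilon>0$. Thus the best rate is $1/\sqrt n$ at $\kappa=1$ and $\log n/n$ at every fixed $\kappa>1$. For the lower bound we show that a sample of small discrepancy reveals where a deleted observation was. For the construction we place labelled particles on a lattice with $m$ mutually repelling vacancies and prove that, for weak repulsion and $m$ large but polynomially smaller than $n$, the ATE constant is close to $\log n/\log m$. If entropy is replaced by variance, tensorization with constant $2$ already allows the rate $1/n$.
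\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_n$ have a common continuous cumulative distribution function (CDF) $F$ and let $\hat F_n(t):=\frac1n\sum_{i=1}^n\ind{X_i\le t}$. For independent observations the Kolmogorov distance $\supnorm{\hat F_n-F}$ is of order $1/\sqrt n$, and its tails are controlled by the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality \citep{dkw1956,massart1990}. One way to relax independence while keeping its concentration properties is the following condition, which goes back to \citet{marton2013} and \citet{cmt2015}.

\begin{definition}{Approximate Tensorization of Entropy}

The law $\nu$ of $X=(X_1,\dots,X_n)$ fulfills $\kappa$-ATE, where $\kappa\ge1$, if every $f\ge0$ of finite entropy satisfies
\[
\Ent_\nu(f)\le\kappa\sum_{i=1}^n\E\big[\Ent_{\nu(\cdot|X_{-i})}(f)\big].
\]
\end{definition}

Product measures are exactly those with $\kappa=1$. Strongly log-concave and log-smooth measures fulfill ATE with their condition number \citep{alz2024}. \citet{roth2026} proposes ATE as a working notion of weak dependence for statistics and derives the following inequality from it.

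\begin{theorem}{DKW-type Inequality under ATE (Subsection 4.3, \citealp{roth2026})}
\label{thm:roth}

If the law of $X\in\R^n$ fulfills $\kappa$-ATE and $\bar F:=\E[\hat F_n]$ is continuous, then for all $r>0$,
\[
\P\big(\supnorm{\hat F_n-\bar F}\ge r\big)\le\frac4r\exp\Big(-\frac{nr^2}{2\kappa}\Big).
\]
\end{theorem}

For bounded $\kappa$ this is the independent rate up to a logarithm. No bound for the whole class can be faster than $1/\sqrt n$, because the class contains the independent samples. This leaves open whether $1/\sqrt n$ is the true rate for each weakly dependent sample:
\begin{center}
\textit{How far can the rate in Theorem \ref{thm:roth} be improved \\ for an identically distributed sample that fulfills $\kappa$-ATE?}
\end{center}

Both constraints are needed for the question to have content. Independent observations from $n$ disjoint strata have $\kappa=1$ and are within $1/n$ of $\bar F$ \citep[Example 1]{bg2010}, but their marginals differ. Shuffling them equalizes the marginals, but then each observation's stratum is determined by the others and ATE fails for every $\kappa$.

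Let $\mathcal P_n(\kappa,F)$ be the set of laws on $\R^n$ that fulfill $\kappa$-ATE and have all marginal CDFs equal to $F$. Our first result is a lower bound for every member of this class.

\begin{theorem}{Lower Bound under ATE}
\label{thm:lower}

There is a universal $c>0$ such that for all $n\ge2$, $\kappa\ge1$, continuous $F$ and $X\sim\nu\in\mathcal P_n(\kappa,F)$,
\[
\E\Big[\min\big\{n\supnorm{\hat F_n-F},\ \log n\big\}\Big]\ge\frac{c\log n}{\kappa}.
\]
In particular, $\supnorm{\hat F_n-F}\ge\frac{c\log n}{2\kappa n}$ with probability at least $\frac{c}{2\kappa}$.
\end{theorem}

Our second result shows that this order is attained, even when $\kappa$ is a constant arbitrarily close to one.

\begin{theorem}{Matching Construction}
\label{thm:upper}

For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that for all $n\ge2$, $\kappa\ge1+\varepsilon$ and continuous $F$ there is an exchangeable $\nu\in\mathcal P_n(\kappa,F)$ under which
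\[
\P\Big(\supnorm{\hat F_n-F}\ge\frac{C_\varepsilon}{n}\Big(1+\frac{\log n}{\kappa}+t\Big)\Big)\le e^{-t}\quad\text{for all }t\ge0.
\]
\end{theorem}

Since $\hat F_n$ has jumps of size at least $1/n$, we always have $\supnorm{\hat F_n-F}\ge1/(2n)$. The two theorems therefore answer the question as follows.

\begin{corollary}{Fastest Rate under ATE}
\label{cor:main}

For $\varepsilon>0$, $n\ge2$, $\kappa\ge1+\varepsilon$ and continuous $F$, with constants depending only on $\varepsilon$,
\[
\inf_{\nu\in\mathcal P_n(\kappa,F)}\E\supnorm{\hat F_n-F}\asymp\frac1n\Big(1+\frac{\log n}{\kappa}\Big).
\]
\end{corollary}

So a sample can satisfy McDiarmid's inequality with an exponent within one percent of the independent one and still converge at rate $\log n/n$. The lattice rate $1/n$ is possible if and only if $\kappa\gtrsim\log n$.

Work on uniform convergence under dependence, such as \citet{bg2010}, \citet{roth2026} and \citet{jerison2026}, bounds the error from above. We know of no earlier lower bound on $\mathcal P_n(\kappa,F)$, $\kappa>1$, beyond $1/(2n)$, and of no earlier example with bounded $\kappa$ and rate $\log n/n$.

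The logarithm recalls the theorem of \citet{schmidt1972} that every infinite sequence has discrepancy at least $c\log n/n$ infinitely often. That theorem puts no restriction on a single sample of size $n$. Our proof shares with it, and with the argument of \citet{dh1991} for branching random walks, the idea of telescoping local maxima across scales. A related phenomenon occurs in differentially private counting, where the noise needed to hide one record in a CDF was recently determined by \citet{bdl2026} and \citet{hl2026}. Privacy requires that neighboring inputs be hard to distinguish. ATE allows the other observations to reveal a constant fraction of the bits of $X_i$, and we use a coding argument to count the remaining ones.

On the side of examples, the rate $\log n/n$ is known for logarithmically repelling particles \citep{cmn2018}, and \citet{chatterjee2019} proved rigidity for gases with dyadic interactions. We borrow such an interaction, with the Laplace weights of the binary tree mechanism \citep{dnpr2010,css2011}. The main task is to prove ATE. The results of \citet{cgm2021} and \citet{bh2020} give entropy inequalities for the \emph{set} of particles, that is, for symmetric $f$. ATE also concerns the \emph{labels}, and for uniform permutations with pairwise updates the labels cost a factor $\log n$ \citep{ly1998,bc2024}. We show that polynomially many vacancies remove this factor, even when they repel each other strongly enough to have logarithmic discrepancy.

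\subsection{Organization}

Section \ref{sec:lower} proves Theorem \ref{thm:lower}. Section \ref{sec:model} introduces the vacancy measure, bounds its discrepancy and deduces Theorem \ref{thm:upper} from an ATE for this measure, which is proved in Section \ref{sec:ate}. Section \ref{sec:applications} treats tensorization of variance and the Gibbs sampler. Section \ref{sec:conclusion} states what remains open, and the appendix collects auxiliary results.

\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$, $a\wedge b:=\min\{a,b\}$, $a_+:=\max\{a,0\}$, and $x_{-i}$ for $x$ without its $i$-th entry. For a set $S$, adding and removing an element are written $S+x$ and $S-y$. For a measure $\rho$ we put $\rho(f):=\int f\,d\rho$ and $\Ent_\rho(f):=\rho(f\log f)-\rho(f)\log\rho(f)$. We write $\Ent(f\,|\,Z)$ for this functional under the conditional law given $Z$. Shannon entropy is $H(\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. The squared Hellinger distance is $\Hel^2(P,Q):=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and it is at most $2\wedge\DKL PQ$. The function $\Phi(t):=t\log t-t+1$ satisfies
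\begin{equation}
\label{eq:phi}
(\sqrt t-1)^2\le\Phi(t)\le C\big(1+(\log t)_+\big)(\sqrt t-1)^2\quad\text{for all }t\ge0.
\end{equation}
Constants $c,C$ are universal, $C_p$ depends only on $p$, and all may change from line to line.

\section{Lower Bound}
\label{sec:lower}

Replacing $X_i$ by $F(X_i)$ preserves ATE (Auxiliary Result \ref{aux:transfer}) and, almost surely, the Kolmogorov distance. We may thus assume that $F$ is the uniform CDF on $[0,1]$. Define
\[
D(t):=n\big(\hat F_n(t)-F(t)\big),\qquad t\in\R.
\]
This function vanishes outside $[0,1]$, and $\supnorm D\ge1/2$. The latter settles $n\le3$, so let $n\ge4$ and $L:=\lfloor\frac12\log_2n\rfloor$. We will encode the first $L$ binary digits of $X_i$, given $X_{-i}$, with $O(\supnorm D)$ bits on average over $i$. ATE forces any such code to use $\Omega(L/\kappa)$ bits.

\subsection{Conditional Entropy via ATE}

\begin{lemma}{Conditional Entropy under ATE}
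\label{lem:shannon}

Let the law of $X$ fulfill $\kappa$-ATE. Fix a finite measurable partition of $\R$ and let $J(y)$ be the cell containing $y$. Then $H(J(X_i))\le\kappa\,H(J(X_i)\,|\,X_{-i})$ for every $i$.
\end{lemma}

\begin{proof}
For a cell $J$, the function $f(x)=\ind{x_i\in J}$ has entropy $-\P(X_i\in J)\log\P(X_i\in J)$. In the ATE for $f$ only the $i$-th term on the right is nonzero, and it has the same form with conditional probabilities. Sum over $J$.
\end{proof}

\subsection{Locating a Missing Observation}

For $l\ge0$ and $t\in\R$ consider the local suprema
\[
M_l^-(t):=\sup_{[t-2^{-l},\,t]}D,\qquad M_l^+(t):=\sup_{[t,\,t+2^{-l}]}D,\qquad G_l:=\max\{M_l^-,M_l^+\}.
\]
They are nonincreasing in $l$. Their decrease from one scale to the next is measured by
\[
r_l:=G_l-\min\{M_{l+1}^-,M_{l+1}^+\}\ge0\quad(0\le l\le L),\qquad\text{and we set}\quad r_{L+1}:=\mathbf 1_{[-1,2]}.
\]

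\begin{lemma}{Telescoping of Local Suprema}
\label{lem:telescope}

We have $\sum_{l=0}^{L+1}\int_\R r_l(t)\,dt\le30\supnorm D$.
\end{lemma}

\begin{proof}
For $l\le L$ we have $r_l\le2G_l-M_{l+1}^--M_{l+1}^+$ and $M_{l+1}^\pm(t)=G_{l+2}(t\pm2^{-l-2})$. Hence $\int r_l\le2\int(G_l-G_{l+2})$. Each $G_l$ vanishes outside $[-1,2]$ and $|G_l|\le\supnorm D$, so the sum over $l\le L$ telescopes to at most $24\supnorm D$. Finally, $\int r_{L+1}=3\le6\supnorm D$.
\end{proof}

If $\supnorm D$ is much smaller than $L$, neighboring suprema thus nearly agree at most places and scales. Deleting an observation lowers $D$ by one to its right, which then becomes visible. We turn this into a test on a shifted dyadic tree.

Fix $\tau\in(0,1)$. The root cell is $(\tau-1,\tau+1]$ and has level $-1$. Repeated halving gives cells $(t,t']$ of length $2^{-l}$ at the levels $l=0,\dots,L$. Cells of level $L$ are called leaves.

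\begin{definition}{Marked and Wrong Cells}

Fix $i$ and put $y:=X_i$. Let $\tilde M_l^\pm$ be the local suprema of $\tilde D(t):=D(t)-\ind{y\le t}$, and define
\[
A_{L+1}:=0,\qquad A_l(t):=\operatorname{median}\big\{\tilde M_l^-(t),\,\tilde M_l^+(t),\,A_{l+1}(t)\big\}\quad(0\le l\le L).
\]
The root is marked, and a cell $(t,t']$ of level $l\ge0$ is marked if $A_l(t)-A_l(t')\ge1/2$. A cell is wrong if it is marked and does not contain $y$, or if it is unmarked and contains $y$.
\end{definition}

The function $\tilde D$ depends only on $X_{-i}$, and hence so do the marks.

\begin{lemma}{Control of Wrong Cells}
\label{lem:wrong}

Let $R_l(t,y):=r_l(t)+\sum_{k=l+1}^{L+1}r_k(t)\ind{|y-t|\le2^{1-k}}$. If a cell $(t,t']$ of level $l\ge0$ is wrong, then $R_l(t,y)+R_l(t',y)\ge1/2$.
\end{lemma}

\begin{proof}
If $y$ is within $2^{-L}$ of $t$ or $t'$, the term $k=L+1$ suffices. Otherwise let $j\le L$ be the smallest index $j\ge l$ with $|y-t|>2^{-j}$. The interval
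\[
\mathcal I:=\big[\min\{M_j^-(t),M_j^+(t)\},\ G_l(t)\big]
\]
contains $M_k^\pm(t)$ for $l\le k\le j$. Its length is at most $\sum_{k=l}^jr_k(t)\le R_l(t,y)$.

The identity $\tilde M_k^\pm(t)+\ind{y\le t}=M_k^\pm(t)$ holds with the sign $+$ if $y\le t$ and with the sign $-$ if $y>t$. For $k=j$ it holds with both signs. A median lies in any interval that contains two of its three arguments. By downward induction from $k=j$, we obtain $A_l(t)+\ind{y\le t}\in\mathcal I$. Therefore
\[
\Big|A_l(t)+\ind{y\le t}-\sup_{[t,t']}D\Big|\le R_l(t,y),
\]
since $\sup_{[t,t']}D=M_l^+(t)$. The same argument applies at $t'$, where this supremum equals $M_l^-(t')$. Subtracting gives $|A_l(t)-A_l(t')-\ind{t<y\le t'}|\le R_l(t,y)+R_l(t',y)$. For a wrong cell the left side is at least $1/2$.
\end{proof}

\subsection{Lower Bound via Coding}

For a cell $J$ and $y\in[0,1]$, let $h(J,y)\ge0$ be the number of steps from $J$ up to its first ancestor containing $y$, with $h(J,y)=0$ if $y\in J$. Let $J(y)$ be the leaf containing $y$. The next code pays only a constant for each wrong cell, which is what gives the correct dependence on $\kappa$.

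\begin{lemma}{Code from Marks}
\label{lem:code}

There is a probability vector $Q_i$ on the leaves, depending only on $\tau$ and $X_{-i}$, such that
\[
-\log Q_i(J(X_i))\le\min\Big\{2(L+1),\ 2+4\sum_{J\text{ wrong}}4^{-h(J,X_i)}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $W(J):=1$ if $J$ is marked or a leaf. Otherwise let $W(J)$ be one quarter of the sum of $W$ over the two children of $J$. Then $0<W\le1$. Let $Q_i$ be the law of the leaf reached from the root by choosing each child with probability proportional to $W$.

Let $J_{-1}\supset\dots\supset J_L$ be the cells containing $X_i$ and let $J_l'$ be the sibling of $J_l$. Since $W(J_{-1})=W(J_L)=1$,
\[
-\log Q_i(J_L)=\sum_{l=0}^L\log\frac{W(J_l)+W(J_l')}{W(J_{l-1})}.
\]
If $J_{l-1}$ is unmarked, it is wrong with $h=0$, and the summand equals $\log4$. If it is marked, the summand is at most $W(J_l')\le1$. This proves the first bound. Unfolding the recursion for $W$ gives
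\[
W(J_l')\le2^{l-L}+\sum_{J\subseteq J_l'\text{ marked}}4^{1-h(J,X_i)}.
\]
All cells in this sum are wrong, and the $J_l'$ are disjoint. Summing over $l$ proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $y\in[0,1]$ define
\[
\Psi(y):=\min\Big\{2(L+1),\ 2+8\sum_{l=0}^L\ \sum_{J=(t,t']\text{ of level }l}4^{-h(J,y)}\big(R_l(t,y)+R_l(t',y)\big)\Big\}.
\]
This function depends on $X$ and $\tau$, but not on $i$. Lemmas \ref{lem:wrong} and \ref{lem:code} give $-\log Q_i(J(X_i))\le\Psi(X_i)$. Each leaf has probability at most $2^{-L}$, and cross entropy dominates entropy. By Lemma \ref{lem:shannon}, for every $\tau$,
\begin{equation}
\label{eq:codelength}
\frac{L\log2}{\kappa}\le\frac1n\sum_{i=1}^nH(J(X_i)\,|\,X_{-i})\le\E\Big[\frac1n\sum_{i=1}^n\Psi(X_i)\Big].
\end{equation}

The function $\Psi$ is constant on the interior of each leaf, and almost surely no observation is an endpoint of a leaf. Each of the $2^{L+1}$ leaves $J$ contains at most $n|J\cap[0,1]|+2\supnorm D$ observations. Since $(L+1)2^L\le n$,
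\[
\frac1n\sum_{i=1}^n\Psi(X_i)\le\int_0^1\Psi(y)\,dy+8\supnorm D.
\]
For $J$ of level $l$ we have $\int_0^14^{-h(J,y)}dy\le\sum_{h\ge0}4^{-h}2^{h-l}=2^{1-l}$. The set $\{y:|y-t|\le2^{1-k}\}$ has length $2^{2-k}$, and each point is an endpoint of at most two cells per level. Thus
\[
\int_0^1\Psi(y)\,dy\le2+64\sum_{l=0}^L\ \sum_{t\in\tau+2^{-l}\Z}\ \sum_{k=l}^{L+1}2^{-k}r_k(t).
\]
Averaging over $\tau\in(0,1)$ turns the sum over $t$ into $2^l\int_\R dt$. By Lemma \ref{lem:telescope}, the average of the right side is at most $2+128\sum_k\int r_k\le C\supnorm D$. Together with $\Psi\le2(L+1)$, averaging \eqref{eq:codelength} over $\tau$ now gives
\[
\frac{L\log2}{\kappa}\le\E\big[\min\{2(L+1),\,C\supnorm D\}\big].
\]
The statement follows because $L\asymp\log n$.
\end{proof}

\section{The Vacancy Measure}
\label{sec:model}

\subsection{Definition and ATE Constant}

We put $n$ particles on distinct sites of $[N]$, where $N=n+m$, so that $m$ sites stay vacant. Only the vacancies contribute to the discrepancy, and we make them repel each other. From now on $L\ge1$ is a free parameter, and $m$ is the unique integer in $[2^L,2^{L+1})$ for which $2^L$ divides $N$. For $0\le l\le L$, split $[N]$ into $2^l$ consecutive \emph{blocks} of level $l$ and equal size.

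\begin{definition}{Vacancy Measure}

Let $\beta\in(0,1/2]$. For $S\subseteq[N]$ put
\[
e_B(S):=|S\cap B|-\frac{m|B|}{N},\qquad w(S):=\exp\Big(-\beta\sum_B|e_B(S)|\Big),
\]
where the sum runs over the blocks of levels $1,\dots,L$. The vacancy measure $\mu$ is the law on vectors $x\in[N]^n$ with distinct entries given by $\mu(x)\propto w([N]\setminus\{x_1,\dots,x_n\})$.
\end{definition}

The measure $\mu$ is exchangeable. Its marginals are uniform on $[N]$, because the permutations of $[N]$ that map blocks to blocks act transitively and preserve $w$. Section \ref{sec:ate} is devoted to the following result.

\begin{theorem}{ATE for the Vacancy Measure}
\label{thm:ate}

For every integer $p\ge5$ there are $\beta\in(0,1/2]$ and $m_0\ge2$, depending only on $p$, such that whenever $m_0\le m\le n^{1-1/p}$ the vacancy measure fulfills ATE with constant
\[
\frac{p+3}{p-4}\cdot\frac{\log n}{\log m}.
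\]
\end{theorem}

\begin{remark}
Given the other particles, $X_i$ takes at most $m+1$ values. By Lemma \ref{lem:shannon}, no ATE constant for $\mu$ is smaller than $\log N/\log(m+1)$. The theorem is therefore sharp up to a factor that tends to one as $p$ and $m$ grow.
\end{remark}

\subsection{Discrepancy via Log-Concavity}

\begin{lemma}{Discrepancy of the Vacancy Measure}
\label{lem:discrepancy}

Let $X\sim\mu$, let $\zeta_1,\dots,\zeta_n$ be uniform on $[0,1]$ and independent of each other and of $X$, and put $X_i^*:=(X_i-\zeta_i)/N$. Each $X_i^*$ has the uniform CDF $F$, and the empirical CDF of $X^*$ satisfies
\[
\P\Big(n\supnorm{\hat F_n-F}\ge3+\frac2\beta(3L+t)\Big)\le e^{-t}\quad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}
Let $S$ be the set of vacancies. At $k/N$ the function $n(\hat F_n-F)$ equals $mk/N-|S\cap[k]|$, and it stays within one of this value up to $(k+1)/N$.

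Let $[N]=B_0\supset\dots\supset B_L$ be the blocks containing $k$, and let $B_l'$ be the sibling of $B_l$. The set $[k]$ consists of some of the $B_l'$ and a part of $B_L$. This part contributes at most $2+|e_{B_L}|$, since $m|B_L|/N<2$. For a block $B$ with children $B',B''$ put $\xi_B:=|e_{B'}|+|e_{B''}|-|e_B|$. As $e_{B_0}=0$, telescoping gives
\begin{equation}
\label{eq:paths}
n\supnorm{\hat F_n-F}\le3+\max\Big(|e_{B_L}|+\sum_{l=1}^L|e_{B_l'}|\Big)=3+\max\sum_{l=0}^{L-1}\xi_{B_l},
\end{equation}
where the maxima run over the $2^L$ chains of blocks.

Let $B$ have level $l<L$ and condition on the vacancy counts of all blocks of level at most $l$. Write $k=|S\cap B|$. The count $j=|S\cap B'|$ has conditional probability proportional to $e^{-\beta\xi_B}z(j)z(k-j)$. Here $z(j)$ is the total weight of the $j$-subsets of $B'$, using only the factors of $w$ from proper sub-blocks of $B'$. The sequence $z$ is log-concave without internal zeros. Indeed, it arises from binomial coefficients by convolutions and by products with log-concave sequences.

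Consequently $z(j)z(k-j)$ is a nonincreasing function of $|2j-k|$. Moreover, $\xi_B=(|2j-k|-|e_B|)_+$. Let $q\ge0$ be an integer. On $\{\xi_B>2q\}$, moving $j$ by $q$ towards $k/2$ is injective and multiplies the probability by at least $e^{2\beta q}$. So $\xi_B>2q$ has conditional probability at most $e^{-2\beta q}$. Thus $\xi_B-2$ is stochastically dominated by an exponential variable of rate $\beta$, and the conditional expectation of $e^{\beta\xi_B/2}$ is at most $2e^\beta\le4$.

Iterating along a chain and taking a union bound, the last maximum in \eqref{eq:paths} is at least $a$ with probability at most $8^Le^{-\beta a/2}$. Choose $a=2(3L+t)/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $p\ge5$ such that $\theta:=\frac{p+3}{p-4}$ satisfies $\theta/(1+\varepsilon)\le1-2/p$, and take $\beta,m_0$ from Theorem \ref{thm:ate}. Let $L$ be minimal with $2^L\ge\max\{m_0,n^{\theta/\kappa}\}$. Then $L\le C_\varepsilon(1+\log n/\kappa)$. For $n\ge n_0(\varepsilon)$ we have
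\[
m_0\le m\le4\max\{m_0,n^{1-2/p}\}\le n^{1-1/p},\qquad\theta\,\frac{\log n}{\log m}\le\kappa.
\]
Hence $\mu$ fulfills $\kappa$-ATE. By Auxiliary Result \ref{aux:transfer}, so does the law of $(F^{-1}(X_i^*))_{i\in[n]}$, where $F^{-1}$ is the quantile function of the prescribed CDF. This law is exchangeable with marginals $F$, and Lemma \ref{lem:discrepancy} gives the tail bound. For $n<n_0(\varepsilon)$, take an independent sample and $C_\varepsilon\ge n_0(\varepsilon)$.
\end{proof}

\section{Approximate Tensorization of Entropy}
\label{sec:ate}

We now prove Theorem \ref{thm:ate}. Throughout, $p\ge5$, $\beta\le1/(100p^2)$ and $m\le n^{1-1/p}$, and $m$ is large in terms of $p$ and $\beta$. The constants $C_p$ do not depend on $\beta$, which is fixed at the end.

Let $\ell(x,y)$ count the blocks of levels $1,\dots,L$ that contain both $x$ and $y$, and put $\Lambda:=e^{2\beta L}\le m^{3\beta}$. A function $k\mapsto\beta|k-a|$ has first differences in $[-\beta,\beta]$ and second differences in $[0,2\beta]$. Hence, for $x\notin S$ and $y\in S$,
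\begin{equation}
\label{eq:local}
\frac1\Lambda\le\frac{w(S+x-y)}{w(S)}\le\Lambda,\qquad
g_S(x,y):=\log\frac{w(S+x-y)\,w(S)}{w(S+x)\,w(S-y)}\in[0,\,2\beta\ell(x,y)].
\end{equation}

\subsection{Subsystems}

Fixing the positions of $n-s$ particles leaves $s$ particles in a set $U\subseteq[N]$ of $s+m$ sites. Their conditional law is $\mu_U(x)\propto w(U\setminus\{x_1,\dots,x_s\})$. Until Subsection \ref{sec:chain} we fix $s\ge1$, such a set $U$, and an arbitrary law $\lambda$ on the support of $\mu_U$.

Let $X\sim\lambda$ and let the label $\iota$ be uniform on $[s]$ and independent of $X$. Put
\[
S:=U\setminus\{X_1,\dots,X_s\},\qquad Y:=X_\iota,\qquad T:=S+Y.
\]
Whatever $\lambda$ is, $\iota$ is independent of $S$, and $Y$ is uniform on $U\setminus S$ given $S$. Under $\mu_U$, the law of particle $\iota$ given the others is
\[
K_T(y)\propto w(T-y),\qquad y\in T.
\]
Given $(X,\iota)$, draw $Y'$ from $K_T$. We work with four quantities:
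\begin{align*}
d&:=\E\big[\DKL{\law(Y\,|\,\iota,X_{-\iota})}{K_T}\big],
& u&:=\DKL{\law(Y)}{\mu_{U,1}},\\
I&:=I(\iota;Y),
&\delta&:=I(\iota;S\,|\,Y),
\end{align*}
where $\mu_{U,1}$ is the one-particle marginal of $\mu_U$. Here $d$ is the right side of ATE per particle, and $I+u$ is the average relative entropy of one particle. We will show that $u$ and $\delta$ are negligible on average over $s$, and we will bound $I$ in terms of $d$ and $\delta$. Since $T$ is a function of $X_{-\iota}$, data processing and the chain rule give
\begin{equation}
\label{eq:dp}
I(\iota;Y\,|\,T)+\DKL{\law(T,Y)}{\law(T,Y')}=\DKL{\law(\iota,T,Y)}{\law(\iota,T,Y')}\le d.
\end{equation}

\subsection{Entropy of the Vacancies}

Every update can move a vacancy, and there are only $m$ of them. This is the reason for the factor $m/s$ in the next bound.

\begin{lemma}{Fast Relaxation of Vacancies}
\label{lem:vacancies}

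We have $u\le C\Lambda^2\log(N)\,\frac ms\,d$.
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $S$ under $\mu_U$ and let $h$ be the density of its law under $\lambda$ with respect to $\pi$. In this proof, expectations are taken under $\mu_U$. Let $R$ be $S$ with a uniformly chosen element removed. Auxiliary Result \ref{aux:slc}, applied to $U\setminus S$ and to $S$, gives
\[
u\le\frac1s\Ent_\pi(h),\qquad\Ent_\pi(h)\le m\,\E[\Ent(h\,|\,R)].
\]
Given $R$, the set $S$ takes $s+1$ values. By \eqref{eq:local}, each has probability at least $1/(\Lambda(s+1))\ge N^{-2}$. So $h\le N^2\,\E[h\,|\,R]$, and \eqref{eq:phi} yields $\Ent(h\,|\,R)\le C\log(N)\Var(\sqrt h\,|\,R)$.

Now $\E[\Var(\sqrt h\,|\,R)]$ and $\E[\Var(\sqrt h\,|\,T)]$ are the Dirichlet forms of two $\pi$-reversible chains, which resample $S$ given $R$ and given $T$. Both move by exchanging one element. By \eqref{eq:local}, a given exchange has probability at most $\Lambda/(m(s+1))$ in the first chain and at least $1/(\Lambda s(m+1))$ in the second. Therefore
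\[
\E[\Var(\sqrt h\,|\,R)]\le2\Lambda^2\,\E[\Var(\sqrt h\,|\,T)]\le2\Lambda^2\,\E[\Ent(h\,|\,T)].
\]
The last expectation equals the second term on the left of \eqref{eq:dp}, so it is at most $d$.
\end{proof}

\subsection{Entropy of the Labels}

Put $f_i(y):=s\,\P(\iota=i\,|\,Y=y)$, with $f_i(y):=1$ if $\P(Y=y)=0$. Then $\frac1s\sum_if_i=1$ on $U$ and $I=\frac1s\sum_i\E[\Phi(f_i(Y))]$.

\begin{lemma}{Stability of the Label Distribution}
\label{lem:hellinger}

We have $\frac1s\sum_{i=1}^s\E\big[(\sqrt{f_i(Y)}-\sqrt{f_i(Y')})^2\big]\le20(d+\delta)$.
\end{lemma}

\begin{proof}
Let $P_y:=(f_i(y)/s)_{i\in[s]}$, and let $P_T$ and $P_{T,Y}$ be the laws of $\iota$ given $T$ and given $(T,Y)$. The pairs $(T,Y)$ and $(S,Y)$ determine each other, so $\E[\Hel^2(P_{T,Y},P_Y)]\le\delta$. By \eqref{eq:dp}, $\E[\Hel^2(P_{T,Y},P_T)]\le d$. Hence $\psi(T,y):=\Hel^2(P_y,P_T)\in[0,2]$ satisfies $\E[\psi(T,Y)]\le2(d+\delta)$.

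Apply $b\le2a+2(\sqrt a-\sqrt b)^2$ to the probability mass functions of $(T,Y)$ and $(T,Y')$. With \eqref{eq:dp} this gives
\[
\E[\psi(T,Y')]\le2\,\E[\psi(T,Y)]+4d\le8(d+\delta).
\]
The quantity to be bounded is $\E[\Hel^2(P_Y,P_{Y'})]\le2\,\E[\psi(T,Y)]+2\,\E[\psi(T,Y')]$.
\end{proof}

The next lemma is the key estimate. The kernel $K_{S+x}$ may be far from uniform, but its preference among the vacancies is nearly the same for most removed particles $x$. This holds for every configuration $S$, however atypical. Put $M:=m^{1-1/p}$.

\begin{lemma}{Smoothing by One Update}
\label{lem:smoothing}

Fix an $m$-set $S\subseteq U$ and $t:U\to[1/p,M]$. Let $\langle\cdot\rangle$ and $\|\cdot\|_q$ denote the mean and the norms under the uniform law of $x\in U\setminus S$. Define
\[
\chi(x):=K_{S+x}(t),\qquad v:=\Big\langle K_{S+x}\big((\sqrt t-\sqrt{t(x)})^2\big)\Big\rangle.
\]
Then $\max\chi^p\le M\min\chi^p$, and
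\[
\log\|\chi\|_p\le\log\langle\chi\rangle+\gamma_sv,\qquad\text{where}\quad\gamma_s:=C_p\min\big\{\beta^2\sqrt{N/s},\ m^{1/(8p)}\big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The form of the kernel.} Let $\rho(y)\propto w(S-y)$ be a probability vector on $S$ and write $g=g_S$. By the definition of $g$ in \eqref{eq:local}, there are $\eta(x)>0$ such that
\[
K_{S+x}(y)=\frac{\rho(y)e^{g(x,y)}}{Z(x)}\quad(y\in S),\qquad K_{S+x}(x)=\frac{\eta(x)}{Z(x)},\qquad Z(x):=\eta(x)+\rho\big(e^{g(x,\cdot)}\big).
\]
We have $1\le e^g\le\Lambda$. Also $\eta(x)\le\Lambda\rho(y)e^{g(x,y)}$ for every $y\in S$, and so $\eta(x)\le\Lambda^2/m$. For large $m$,
\begin{equation}
\label{eq:stay}
pM\eta(x)\le p\,m^{6\beta-1/p}\le\beta.
\end{equation}
Put $z:=\rho(t)\in[1/p,M]$. Then $1\le Z\le2\Lambda$ and $1/(2\Lambda)\le\chi/z\le2\Lambda$. The first claim follows, since $(2\Lambda)^{2p}\le4^pm^{6p\beta}\le M$ for large $m$.

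\emph{Step 2: The size of the interaction.} Let $a:=\max_{y\in S}\|e^{g(\cdot,y)}-1\|_p$. Fix $y$. At most $N2^{-j}$ sites $x$ have $\ell(x,y)\ge j$. So the fraction of $x\in U\setminus S$ with $2^{\ell(x,y)}\ge b$ is at most $N/(sb)$ for every $b\ge1$, and integration gives $\langle2^{\ell(\cdot,y)/8}\rangle\le\frac87(N/s)^{1/8}$. With $\alpha:=\log(2)/(8p)\ge2\beta$, convexity gives $e^{2\beta\ell}-1\le(2\beta/\alpha)e^{\alpha\ell}$. Hence
\begin{equation}
\label{eq:a}
a\le\min\big\{C_p\,\beta\,(N/s)^{1/(8p)},\ \Lambda\big\}.
\end{equation}
Moreover $\langle Z\rangle\le2+a$, so $\langle1/Z\rangle\ge1/(2+a)$ by Jensen's inequality. As $g\ge0$, it follows that
\begin{equation}
\label{eq:minor}
\langle\chi\rangle\ge\frac z{2+a},\qquad
v\ge\Big\langle\frac{\rho\big((\sqrt t-\sqrt{t(x)})^2\big)}{Z(x)}\Big\rangle\ge\frac{\Var_\rho(\sqrt t)}{2+a}.
\end{equation}

\emph{Step 3: The fluctuation of $\chi$.} Since $\rho(t-z)=0$, we have $\chi/z-1=h_1+h_2$ with
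\[
h_1(x):=\frac{\rho\big((e^{g(x,\cdot)}-1)(t-z)\big)}{zZ(x)},\qquad h_2(x):=\frac{\eta(x)(t(x)-z)}{zZ(x)}.
\]
Minkowski's inequality gives $\|h_1\|_p\le a\sigma$, where $\sigma:=\rho(|t-z|)/z\le2$. For independent $y,y'\sim\rho$, Cauchy-Schwarz gives
\[
\rho(|t-z|)^2\le\big(\E|t(y)-t(y')|\big)^2\le2\Var_\rho(\sqrt t)\cdot4z.
\]
By \eqref{eq:minor}, $\sigma^2\le8p(2+a)v$.

For $h_2$, inequality \eqref{eq:stay} gives $|h_2|\le1$. Further, $(t(x)-z)^2\le4M\rho((\sqrt t-\sqrt{t(x)})^2)$, so \eqref{eq:stay} and \eqref{eq:minor} give $\|h_2\|_2^2\le4\beta^2v$. Altogether,
\[
\|h_1+h_2\|_q^q\le C_p(a^2+\beta^2)(2+a)^pv\quad\text{for }q\in\{2,p\}.
\]
The function $h:=\chi/\langle\chi\rangle-1$ has mean zero and equals $\frac z{\langle\chi\rangle}(h_1+h_2-\langle h_1+h_2\rangle)$. Thus $\|h\|_q\le2(2+a)\|h_1+h_2\|_q$ by \eqref{eq:minor}. Using $(1+h)^p\le1+ph+C_p(h^2+|h|^p)$, we conclude that
\[
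\log\frac{\|\chi\|_p}{\langle\chi\rangle}\le C_p\big(\|h\|_2^2+\|h\|_p^p\big)\le C_p(a^2+\beta^2)(2+a)^{2p}v.
\]
Insert the two bounds of \eqref{eq:a}, noting that $(2p+2)/(8p)\le1/2$ and $\Lambda^{2p+2}\le m^{12p\beta}\le m^{1/(8p)}$.
\end{proof}

We apply this to a truncation of $f_i$ at height $M$. The truncation is the source of the factor $\log n/\log m$.

\begin{lemma}{Information in the Labels}
\label{lem:labels}

We have
\[
\Big(1-\frac3p\Big)\frac{\log M}{\log n}\,I\le(1+20\gamma_s)(d+\delta).
\]
\end{lemma}

\begin{proof}
Define
\[
\Phi_M(r):=\sup_{0<\omega\le M}(r\log\omega-\omega+1)=r\log(r\wedge M)-(r\wedge M)+1,\qquad I_M:=\frac1s\sum_i\E[\Phi_M(f_i(Y))].
\]
Since $\Phi_M'(r)=\log(r\wedge M)$ and $\Phi_M=\Phi$ on $[0,M]$, the following hold: $\Phi-\Phi_M$ is convex, $\Phi_M(r)\ge(r-M)_+\log M$, and $\Phi_M\ge\frac{\log M}{\log n}\Phi$ on $[0,n]$. As $f_i\le s\le n$, the last property gives $I_M\ge\frac{\log M}{\log n}I$. It remains to bound $I_M$.

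Let $t_i:=\frac1p+(1-\frac1p)(f_i\wedge M)$, and let $\chi_{i,S}$ and $v_{i,S}$ be the corresponding objects in Lemma \ref{lem:smoothing}. The variational formula for relative entropy, applied given $(\iota,X_{-\iota})$, yields
\begin{equation}
\label{eq:dv}
\E[\log t_\iota(Y)]\le d+\E[\log\chi_{\iota,S}(Y)].
\end{equation}
For the left side, use concavity of the logarithm, $\frac1s\sum_if_i=1$, and $\log M\ge p$ for large $m$:
\begin{align*}
\E[\log t_\iota(Y)]&\ge\Big(1-\frac1p\Big)\frac1s\sum_i\E\big[f_i(Y)\log(f_i(Y)\wedge M)\big]\\
&=\Big(1-\frac1p\Big)\Big(I_M-\frac1s\sum_i\E[(f_i(Y)-M)_+]\Big)\ge\Big(1-\frac2p\Big)I_M.
\end{align*}

For the right side, put $\phi_{i,S}(x):=s\,\P(\iota=i\,|\,S,Y=x)$. This is the density of $X_i$ given $S$ with respect to the uniform law on $U\setminus S$. We have $\E[\phi_{i,S}(Y)\,|\,Y]=f_i(Y)$ and $\frac1s\sum_i\E[\Phi(\phi_{i,S}(Y))]=I+\delta$. Jensen's inequality for $\Phi-\Phi_M$ therefore gives
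\begin{equation}
\label{eq:trunc}
\frac1s\sum_i\E[\Phi_M(\phi_{i,S}(Y))]\le I_M+\delta.
\end{equation}
By Lemma \ref{lem:smoothing}, $\omega:=\chi_{i,S}^p/\|\chi_{i,S}\|_p^p$ is at most $M$. Since $\langle\omega\rangle=1$, the definition of $\Phi_M$ gives $\langle\phi_{i,S}\log\omega\rangle\le\langle\Phi_M(\phi_{i,S})\rangle$. Using $\langle\phi_{i,S}\rangle=1$ and the lemma once more,
\[
\langle\phi_{i,S}\log\chi_{i,S}\rangle\le\frac1p\langle\Phi_M(\phi_{i,S})\rangle+\log\langle\chi_{i,S}\rangle+\gamma_sv_{i,S}.
\]
Average this over $i$ and $S$. The left side becomes $\E[\log\chi_{\iota,S}(Y)]$. The first term on the right is controlled by \eqref{eq:trunc}. The second has a nonpositive average by Jensen's inequality, because $\frac1s\sum_it_i\le1$. The third has average at most $20\gamma_s(d+\delta)$ by Lemma \ref{lem:hellinger}, because $\sqrt{t_i}$ is a $1$-Lipschitz function of $\sqrt{f_i}$. Hence \eqref{eq:dv} implies
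\[
\Big(1-\frac2p\Big)I_M\le d+\frac{I_M+\delta}p+20\gamma_s(d+\delta),
\]
and the claim follows.
\end{proof}

\subsection{ATE from the Chain Rule}
\label{sec:chain}

It remains to control $\delta$ and to add up the subsystems. We reveal the particles one at a time, as in the martingale method of \citet{ly1998}, and compare two chain rules.

\begin{proof}[Proof of Theorem \ref{thm:ate}]
Let $f\ge0$ with $\mu(f)=1$, and let now $\lambda:=f\mu$ be a law of all $n$ particles. Then $\Ent_\mu(f)=\DKL\lambda\mu$ and
\[
\sum_{i=1}^n\E_\mu\big[\Ent_{\mu(\cdot|X_{-i})}(f)\big]=\sum_{i=1}^n\E_\lambda\big[\DKL{\lambda(\cdot|X_{-i})}{\mu(\cdot|X_{-i})}\big]=:n\bar d.
\]
Draw $X\sim\lambda$ and an independent uniform ordering of the labels. Conditioning on the first $n-s$ labels and their positions produces a subsystem with $s$ particles. Let $d_s,u_s,I_s,\delta_s$ be the expectations of its four quantities. The next label is uniform among the remaining ones and plays the role of $\iota$. In particular, $d_s=\bar d$ for all $s$.

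In a subsystem, the average of $\DKL{\law(X_i)}{\mu_{U,1}}$ over $i$ is $I+u$. The chain rule gives
\begin{equation}
\label{eq:chain}
\DKL\lambda\mu=\sum_{s=1}^n(I_s+u_s).
\end{equation}
Alternatively, reveal the vacancies $S$ first. Under $\mu$, each next particle is then uniform on $U\setminus S$, so the corresponding term in the chain rule is $I(\iota;Y\,|\,S)=I(\iota;S,Y)=I+\delta$. Dropping the relative entropy of $S$ gives $\DKL\lambda\mu\ge\sum_s(I_s+\delta_s)$. Comparing with \eqref{eq:chain} and using Lemma \ref{lem:vacancies},
\begin{equation}
\label{eq:negligible}
\sum_{s=1}^n\delta_s\le\sum_{s=1}^nu_s\le C\,m^{1+6\beta}\log^2(N)\,\bar d\le n^{1-1/(2p)}\,\bar d.
\end{equation}
The last step holds for large $m_0$, since $m_0\le m\le n^{1-1/p}$ and $N\le2n$.

We have $\sum_{s=1}^n\sqrt{N/s}\le3n$. So we can fix $\beta$, depending only on $p$, such that $20\sum_s\gamma_s\le n/p$. Also $\gamma_s\le C_pn^{1/(8p)}$. By \eqref{eq:negligible}, we can then choose $m_0$ so large that
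\[
\sum_s(1+20\gamma_s)\delta_s\le\frac{n\bar d}p\qquad\text{and}\qquad\sum_su_s\le\frac{n\bar d}p.
\]
Summing Lemma \ref{lem:labels} over $s$ and inserting the result into \eqref{eq:chain} yields
\[
\DKL\lambda\mu\le\Big(\frac{1+2/p}{(1-3/p)(1-1/p)}\cdot\frac{\log n}{\log m}+\frac1p\Big)n\bar d\le\frac{p+3}{p-4}\cdot\frac{\log n}{\log m}\,n\bar d.\qedhere
\]
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Entropy versus Variance}

ATE implies the analogous inequality for the variance. The next example shows that Theorem \ref{thm:lower} fails under this weaker assumption.

\begin{corollary}{No Logarithm under Tensorization of Variance}

For every $n\ge2$ there is an exchangeable sample with uniform marginals such that $\supnorm{\hat F_n-F}\le2/n$ almost surely and
\[
\Var(f(X))\le2\sum_{i=1}^n\E[\Var(f(X)\,|\,X_{-i})]\quad\text{for all square-integrable }f.
\]
Every ATE constant of this sample is at least $c\log n$.
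\end{corollary}

\begin{proof}
Place the particles uniformly at random on distinct sites of $[n+1]$ and pass to $[0,1]$ as in Lemma \ref{lem:discrepancy}. There is one vacancy, so $n\supnorm{\hat F_n-F}\le2$. Theorem \ref{thm:lower} gives the last claim.

Giving the vacancy the label $n+1$ identifies the discrete configurations with permutations. If $\tau_i$ is the action of the transposition $(i,n+1)$, then $\E[\Var(f\,|\,X_{-i})]=\frac12\E[f\,(f-\tau_if)]$. On functions of mean zero, the largest eigenvalue of $\sum_{i=1}^n\tau_i$ is $n-1$ \citep{fow1985}. This proves the variance inequality on the lattice, and Auxiliary Result \ref{aux:transfer} carries it over to $[0,1]$.
\end{proof}

\subsection{Gibbs Sampling of Low-Discrepancy Points}

The random scan Gibbs sampler needs about $n\log n$ steps merely to update every coordinate. For the vacancy measure, little more is needed to reach equilibrium.

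\begin{corollary}{Mixing Time of the Vacancy Measure}

Let $\varepsilon>0$ and $n\ge n_0(\varepsilon)$, and let $\mu$ be the vacancy measure chosen in the proof of Theorem \ref{thm:upper} for $\kappa=1+\varepsilon$. From any configuration in its support, its Gibbs sampler is within total variation distance $1/4$ of $\mu$ after $(1+\varepsilon)\,n\,(\log n+\log\log n+C)$ steps.
\end{corollary}

\begin{proof}
By convexity and the chain rule, $\kappa$-ATE implies that one step multiplies the relative entropy by at most $1-1/(\kappa n)$. For an $m$-set $S$ we have $e^{-2\beta mL}\le w(S)\le1$. The initial relative entropy is thus at most $n\log N+mL\le Cn\log n$. Apply Pinsker's inequality.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

ATE bounds the fluctuations of an identically distributed sample from both sides, and the two bounds are far apart. For any fixed $\kappa>1$, the class contains samples with rate $1/\sqrt n$ and samples with rate $\log n/n$, and none with a faster expected rate. Confidence bands from Theorem \ref{thm:roth} can therefore be too wide by a factor of nearly $\sqrt n$, even when the ATE constant is close to one.

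Our bounds do not match when $\kappa-1$ tends to zero with $n$. We did not optimize $C_\varepsilon$, and the way in which the best rate returns to $1/\sqrt n$ as $\kappa\downarrow1$ remains open. It would also be interesting to know whether the labelled circular $\beta$-ensemble fulfills ATE uniformly in $n$ for small fixed $\beta$. It would then be a classical model that attains the order in Theorem \ref{thm:lower}.

\section{Appendix}

\subsection{Auxiliary Results}

The first result is standard, and we include the proof for completeness.

\begin{auxiliary}{ATE under Coordinatewise Randomization}
\label{aux:transfer}

Let the law of $X$ fulfill $\kappa$-ATE, let $\zeta_1,\dots,\zeta_n$ be independent of each other and of $X$, and let $\varphi_1,\dots,\varphi_n$ be measurable. Then the law of $(\varphi_i(X_i,\zeta_i))_{i\in[n]}$ fulfills $\kappa$-ATE. The same holds with variance in place of entropy.
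\end{auxiliary}

\begin{proof}
Let $f=f(X,\zeta)\ge0$ and $f^{(i)}:=\E[f\,|\,X,\zeta_{-i}]$. Tensorization in $\zeta$, ATE in $X$, and convexity of the entropy functional give
\begin{align*}
\Ent(f)&=\E[\Ent(f\,|\,X)]+\Ent(\E[f\,|\,X])\\
&\le\sum_i\E[\Ent(f\,|\,X,\zeta_{-i})]+\kappa\sum_i\E[\Ent(f^{(i)}\,|\,X_{-i},\zeta_{-i})]
\le\kappa\sum_i\E[\Ent(f\,|\,X_{-i},\zeta_{-i})].
\end{align*}
The last step uses $\kappa\ge1$ and the chain rule. By Jensen's inequality, the $i$-th term can only increase if we condition on $(\varphi_j(X_j,\zeta_j))_{j\ne i}$ instead. All these properties also hold for the variance.
\end{proof}

\begin{auxiliary}{Entropy Contraction for Convex Block Weights}
\label{aux:slc}

Let $U\subseteq[N]$ and let $\pi(A)\propto W(A):=\exp(-\sum_BV_B(|A\cap B|))$ on the $r$-subsets of $U$, where $B$ runs over the blocks and each $V_B:\Z\to\R$ is convex. For a law $\lambda$ on $r$-subsets, let $\lambda_k$ be the law of a uniformly chosen $k$-subset of $A\sim\lambda$. Then $\frac1k\DKL{\lambda_k}{\pi_k}$ is nondecreasing in $k\in[r]$.
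\end{auxiliary}

\begin{proof}
Let $r\ge2$. By \citet[Lemma 11]{cgm2021}, the conclusion holds whenever the generating polynomial $\sum_A\pi(A)\prod_{y\in A}z_y$ is strongly log-concave. By \citet[Section 2]{bh2020}, a homogeneous multiaffine polynomial with nonnegative coefficients has this property if its support is the set of bases of a matroid and each of its quadratic partial derivatives has a Hessian with at most one positive eigenvalue.

Here the support is a uniform matroid. For $|R|=r-2$, the Hessian has entries proportional to
\[
W(R+y+y')\,\ind{y\ne y'}=\frac{W(R+y)\,W(R+y')}{W(R)}\cdot\ind{y\ne y'}\prod_{B\ni y,y'}q_B,\qquad y,y'\in U\setminus R.
\]
The factors $q_B$ depend only on $B$ and $R$, and they lie in $(0,1]$ by convexity of $V_B$. Telescoping along the nested blocks gives
\[
\ind{y\ne y'}\prod_{B\ni y,y'}q_B=1-\sum_Bc_B\,\ind{y\in B}\,\ind{y'\in B},
\]
where $c_B\ge0$ and the last sum includes the singletons. This is a matrix of rank one minus a positive semidefinite matrix, so it has at most one positive eigenvalue. The Hessian is congruent to it.
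\end{proof}

\end{document}
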